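# A SHORT PROOF OF HANNAN'S APPROXIMATION TO BAYES RISK

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a repeated $m$ by $n$ game, let player II respond at play $k+1$ to I's cumulative past moves, perturbed by $[3n^2/2m]^{1/2}k^{1/2}z$ with $z$ uniform on the unit $m$-cube. Let $B$ be the largest difference within a row of II's loss matrix. The main theorem of Hannan [3, Theorem 4] states that, for every $N$ and every sequence of moves of I, the regret after $N$ plays lies between

$$-[3n^2m/8]^{1/2}BN^{1/2}\qquad\text{and}\qquad[3n^2m/2]^{1/2}BN^{1/2}.$$

Sections 2–4 prove both bounds, for this strategy and with these constants, from the definition of a minimum and two telescoping sums. One sum runs along a coordinate of the perturbation and the other along the plays. The same argument proves Hannan's strengthening [3, Theorem 6], in which $n$ is replaced by 2 and II may have infinitely many strategies.

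Section 5, which is not needed for the proof, extends the argument to independent perturbations of bounded density and improves the constant.

## §1. INTRODUCTION

A decision-maker meets the same problem repeatedly. Each time one of $m$ states occurs, and he learns which only after acting. Nothing is assumed about the states, and he does not know when the sequence will end. His regret is his expected total loss less that of the best single decision in hindsight. Hannan [3] showed that a Bayes response to a randomly perturbed record of the past keeps the regret within a multiple of $N^{1/2}$.

The idea of the present proof is as follows. Call the *excess* of a play the amount by which the loss exceeds the resulting growth of the Bayes risk. For a Bayes response the excess is non-negative, and if one state is repeated forever the excesses total at most $B$. A perturbation of size $h$ puts the current play at a random position in such a run, spread over a length $h$. The expected excess is therefore at most $B/h$.

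The simplest earlier proof known to me is that of Kalai and Vempala [5], which treats the upper bound in the wider setting of linear losses. It has three stages. An induction shows that an auxiliary player who sees the next move has no regret. A summation by parts bounds what changing perturbations cost that player. Finally, the overlap of two cubes is used to compare him with the real player. Hutter and Poland [4], who follow this plan for exponential perturbations, prove a lower bound by a separate argument.

The proof below has no auxiliary player, no summation by parts and no comparison of two distributions, and both bounds are read from one identity. The example in Section 5 shows that its lemma is more than a restatement of the overlap estimate, since the argument still works when there is no overlap at all.

Several ingredients are old. Inequality (2.1) is [3, (2.10)], and its left half is also the step of the induction in [5]. Identity (3.2) is, without perturbation, the equality in [3, (8.11)]. With perturbation it is a pointwise form of the decomposition of Abernethy, Lee, Sinha and Tewari [1], who go on to differentiate a smoothed Bayes risk and bound its Hessian. The lemma of Section 2 replaces that analysis. Monotonicity of the response in one coordinate of the perturbation is used by Agarwal, Gonen and Hazan [2] and by Suggala and Netrapalli [6]. Hannan's Lemma 1, like the lemma here, rests on a bound for a density, but it treats II's strategies in pairs and so incurs a factor $n^2/4$. No result of these papers is assumed.

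## §2. A SINGLE PLAY

A move of I is a basis vector $\epsilon$ of $m$-space. A move of II is a vector $s$ in a set $S$ of $m$-vectors, and it costs II the scalar product $\epsilon s$. In a finite game, $S$ consists of the $n$ columns of the loss matrix. For $w\ge0$ (coordinatewise), put $\|w\|=\sum_i w_i$ and

$$\phi(w)=\min_{s\in S}ws=w\sigma(w).$$

Here $\phi$ is the Bayes risk, and the Bayes response $\sigma$ is any measurable choice of a minimizer.

As in [3, §9], it is assumed that the minimum is attained and that each coordinate of $\sigma$ varies by at most a constant $B$. For a finite game this holds with the $B$ of the Summary. Subtracting a fixed vector from every element of $S$ changes neither the minimizing moves nor the regret. After subtracting the vector with coordinates $\inf_w\sigma_i(w)$, we may therefore suppose that

$$0\le\sigma_i(w)\le B\qquad\text{for all } i \text{ and all } w\ge0 .$$

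For $w,v\ge0$, the definition of a minimum gives $\phi(w)\le w\sigma(w+v)$ and $\phi(w+v)\le(w+v)\sigma(w)$. Hence

$$0\le v\sigma(w+v)\le\phi(w+v)-\phi(w)\le v\sigma(w)\le B\|v\|. \tag{2.1}$$

Define the excess at $w$ against the move $\epsilon$ by

$$r(w,\epsilon)=\epsilon\sigma(w)-[\phi(w+\epsilon)-\phi(w)]. \tag{2.2}$$

By (2.1) with $v=\epsilon$,

$$0\le r(w,\epsilon)\le\epsilon\sigma(w)-\epsilon\sigma(w+\epsilon)\le B. \tag{2.3}$$

Until Section 5, $z$ is uniform on $[0,1]^m$. Expectation with respect to $z$ is denoted by $\mathcal E$.

> **LEMMA.** If $w\ge0$ and $h>0$, then $\mathcal E\,r(w+hz,\epsilon)\le B/h$.

**PROOF.** The differences in (2.3) telescope along the points $y,\ y+\epsilon,\ y+2\epsilon,\dots$, so that

$$\sum_{j=0}^\infty r(y+j\epsilon,\epsilon)\le B\qquad\text{for every } y\ge0 .$$

Fix all coordinates of $z$ except the one in the direction $\epsilon$. Then $w+hz=x+t\epsilon$, with $x\ge0$ fixed and $t$ uniform on $[0,h]$. Since $r\ge0$, the conditional expectation is at most

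$$\frac1h\int_0^\infty r(x+t\epsilon,\epsilon)\,dt=\frac1h\int_0^1\sum_{j=0}^\infty r(x+t\epsilon+j\epsilon,\epsilon)\,dt\le\frac Bh.\qquad\blacksquare$$

## §3. REGRET IN A SEQUENCE OF PLAYS

Let $\epsilon^1,\epsilon^2,\dots$ be arbitrary moves of I, and put $E^k=\epsilon^1+\dots+\epsilon^k$, with $E^0=0$. Given scales $0=h_0\le h_1\le h_2\le\cdots$, let II use $\sigma(E^{k-1}+h_kz)$ at play $k$. The regret (the "modified regret" of [3]) is

$$D^N=\sum_{k=1}^N\mathcal E\,\epsilon^k\sigma(E^{k-1}+h_kz)-\phi(E^N). \tag{3.1}$$

This quantity is the same whether $z$ is drawn once or afresh at each play. In the next statement, $\min(1,1/0)$ means 1.

> **THEOREM 1.** For every $N$ and every sequence of moves of I,
> $$-\frac m2\,h_NB\;\le\;D^N\;\le\;\frac m2\,h_NB+B\sum_{k=1}^N\min(1,1/h_k).$$

**PROOF.** Fix $z$. Let $a_k=E^{k-1}+h_kz$ and $b_k=E^k+h_kz$ be the perturbed records before and after play $k$, and let $b_0=0$. By (2.2), the loss at play $k$ is $r(a_k,\epsilon^k)+\phi(b_k)-\phi(a_k)$. Summing gives

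$$\sum_1^N\epsilon^k\sigma(a_k)-\phi(E^N)=\sum_1^N r(a_k,\epsilon^k)+P-Q, \tag{3.2}$$

where

$$P=\phi(b_N)-\phi(E^N),\qquad Q=\sum_1^N\,[\phi(a_k)-\phi(b_{k-1})].$$

Now $b_N-E^N=h_Nz$ and $a_k-b_{k-1}=(h_k-h_{k-1})z$. By (2.1), both $P$ and $Q$ therefore lie in $[0,\,Bh_N\|z\|]$, whence $|\mathcal E(P-Q)|\le mh_NB/2$. By (2.3) and the lemma, $0\le\mathcal E\,r(a_k,\epsilon^k)\le B\min(1,1/h_k)$. Taking expectations in (3.2) gives both bounds. $\blacksquare$

## §4. CHOICE OF THE SCALES; HANNAN'S THEOREM

> **THEOREM 2 (Hannan).** If $c\ge\sqrt{6/m}$ and $c\sqrt{k-1}\le h_k\le c\sqrt k$ for $k=1,2,\dots$, then for every $N$ and every sequence of moves of I,
> $$-\tfrac12\,mc\,B\sqrt N\;\le\;D^N\;\le\;mc\,B\sqrt N .$$

**PROOF.** The scales are non-decreasing and $h_N\le c\sqrt N$. By Theorem 1, it is enough to verify that

$$\min(1,1/h_k)\le\tfrac12\,mc\,\bigl(\sqrt k-\sqrt{k-1}\bigr).$$

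For $k=1$ this holds because $mc\ge\sqrt{6m}>2$. For $k\ge2$ we have $\sqrt k+\sqrt{k-1}\le3\sqrt{k-1}\le3h_k/c$, so the right side is at least $mc^2/(6h_k)\ge1/h_k$. $\blacksquare$

Theorem 4 of [3] is the case $c=[3n^2/2m]^{1/2}$, with $h_k=c\sqrt{k-1}$ for $k\ge2$ and $h_1$ equal to Hannan's initial scale $H^0\le c$. The condition on $c$ holds for $n\ge2$, while for $n=1$ the regret is zero. The conclusion reads

$$-[3n^2m/8]^{1/2}BN^{1/2}\le D^N\le[3n^2m/2]^{1/2}BN^{1/2}.$$

The finiteness of $S$ has not been used. Theorem 6 of [3] is thus the case $c=\sqrt{6/m}$, $h_k=c\sqrt k$, which gives

$$-\sqrt{1.5m}\;BN^{1/2}\le D^N\le\sqrt{6m}\;BN^{1/2}.$$

## §5. OTHER PERTURBATIONS

The proof of the lemma used the law of $t$ only through a bound on its density. It also gave away a factor 2, which one integration recovers.

> **THEOREM 3.** Let the coordinates of $z$ be independent and non-negative, with densities at most $L$, and let $\theta=\mathcal E\|z\|<\infty$. If $0<h_1\le h_2\le\cdots$, then for every $N$ and every sequence of moves of I,
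> $$-\theta h_NB\;\le\;D^N\;\le\;\theta h_NB+\frac{LB}2\sum_{k=1}^N\frac1{h_k}.$$

**PROOF.** For $x\ge0$ put $f(t)=\epsilon\sigma(x+t\epsilon)$. By (2.1), $f$ is non-increasing, and the increment of $\phi(x+t\epsilon)$ over any interval lies between every lower and upper Riemann sum of $f$ there. The increment is therefore the integral of $f$, and

$$r(x+t\epsilon,\epsilon)=\int_0^1[f(t)-f(t+u)]\,du .$$

Since $0\le f\le B$, for every $T>0$ we have

$$\int_0^T r(x+t\epsilon,\epsilon)\,dt=\int_0^1\left[\int_0^u f-\int_T^{T+u}f\right]du\le\int_0^1Bu\,du=\frac B2 .$$

In the proof of the lemma, $t$ now has density at most $L/h$, so $\mathcal E\,r(w+hz,\epsilon)\le LB/(2h)$. Also $|\mathcal E(P-Q)|\le\theta h_NB$. Taking expectations in (3.2) completes the proof. $\blacksquare$

For the uniform cube and $h_k=\sqrt{2k/m}$, Theorem 3 and the inequality $\sum_1^Nk^{-1/2}\le2\sqrt N$ give

$$D^N\le\sqrt{2m}\;BN^{1/2}\qquad\text{for all } N.$$

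In [3, (9.17)] this upper bound is obtained with a strategy that knows $N$ in advance.

**EXAMPLE. A PERTURBATION WITHOUT OVERLAP.** Let $h$ be a positive even integer, and let the coordinates of $hz$ be independent and uniform on

$$[0,1)\cup[2,3)\cup\dots\cup[h-2,h-1).$$

The laws of $w+hz$ and $w+\epsilon+hz$ are carried by disjoint sets, so an estimate based on their overlap gives only the trivial bound $B$ per play. But $L=2$ and $\theta\le m/2$, so Theorem 3 with all $h_k=h$ gives

$$D^N\le\left(\frac{mh}2+\frac Nh\right)B,$$

which is of order $N^{1/2}$ when $h$ is.
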